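# The Strength of Few-Customer Inequalities for the Connected Facility Location Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the integrality gap of the connected facility location problem can be closed by inequalities that involve few customers. Consider the unrooted problem with $k$ customers, arbitrary nonnegative costs and any number of core nodes. For $2\le t\le k$, impose all valid inequalities that contain assignment variables of at most $t$ customers. We prove that the worst-case integrality gap of this relaxation is
$$\Theta\Big(\min\Big\{\sqrt{k/\ln t},\ k/t\Big\}\Big).$$
Hence raising $t$ from $2$ to $\sqrt{k\ln k}$ gains only a factor of order $\sqrt{\ln k}$, and beyond this threshold the gap decreases like $1/t$. The lower bound persists after adding all valid inequalities without core-edge variables and all partition inequalities of Leitner, Ljubić, Salazar-González and Sinnl. The upper bound is attained by an explicit family of inequalities.

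*Keywords:* Valid inequalities, integrality gap, facility location, Steiner trees

## 1. Introduction

This article is about linear relaxations of the *connected facility location problem* (ConFL). An instance has a set $I$ of facilities, a set $K$ of intermediate nodes and a set $J$ of $k$ customers. A solution chooses a tree on some nodes of $I\cup K$, opens some facilities of this tree, and assigns every customer to an open facility. The total cost of edges, openings and assignments is to be minimized. No node is prescribed to be in the tree.

Leitner, Ljubić, Salazar-González and Sinnl [12] found several families of facets of the ConFL polytope. Their aGSEC inequalities relate the tree to one customer at a time. Their families with several customers are either lifted from facility location or are partition inequalities. A natural continuation is to look for facets that relate the tree to two, three or more customers. We measure what this program can achieve, using the worst-case viewpoint of Goemans [6]. If *all* valid inequalities with at most $t\ge2$ customers are imposed, the worst-case ratio between the optimum and the linear bound is
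$$\Theta\big(\sqrt{k/\ln t}\big)\quad\text{for } t\le\sqrt{k\ln k},\qquad\qquad \Theta(k/t)\quad\text{for } t\ge\sqrt{k\ln k}.$$
Adding the remaining inequalities of [12] does not change these orders. The bounds are in terms of $k$ and $t$ only. The instances for the lower bound have non-metric assignment costs, and their size is at least doubly exponential in $k$.

ConFL formulations are compared in [7, 11], and Steiner tree relaxations that couple several terminals appear in [15]. With general costs, ConFL contains the undirected group Steiner tree problem. The flow relaxation of that problem treats the groups one at a time. Its gap is $\Omega(\log^2k)$ [9] and at most polylogarithmic in the size of the instance [4, 5]. For *directed* Steiner trees, polynomial gaps are known for the flow relaxation [13, 17] and, recently, for stronger formulations [8]. We know of no earlier result giving the dependence on $t$ for ConFL or for group Steiner trees.

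Section 2 defines the relaxations. Section 3 proves the lower bound. Section 4 introduces a family of valid inequalities, and Section 5 shows that this family matches the lower bound.

## 2. Notation

We use the setting of [12]. The core graph is the complete graph on $S=I\cup K$, and every customer may be assigned to every facility. We assume $|I|\ge3$ and $J=[k]:=\{1,\dots,k\}$ with $k\ge3$. The costs $c_e$ of edges, $f_i$ of openings and $c_{ij}$ of assignments are nonnegative.

A solution is described by the incidence vectors $x$ of its core edges, $y$ of its core nodes, $z$ of its open facilities and $a$ of its assignments. Let $\mathcal P$ be the convex hull of all solutions, and let $\mathrm{OPT}$ be the least cost. We write $x(H:H')$ for the sum of $x_e$ over the edges with one end in $H$ and the other in $H'$, and $y(H)$, $z(H)$ for sums over nodes.

An inequality *involves* customer $j$ if some $a_{ij}$ has a nonzero coefficient. Let $\mathcal R_t$ be the set of points satisfying every inequality that is valid for $\mathcal P$ and involves at most $t$ customers. These include all constraints of the formulation in [12] and the aGSECs
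$$x(H:H)\le y(H)-\sum_{i\in I\cap H}a_{ij}.$$

For $\hat I\subset I$ and $h:I\to J$, put $\Gamma=z(\hat I)+\sum_{i\in I\setminus\hat I}(a_{ih(i)}+y_i)$. The partition inequalities of [12] are
$$\Gamma+x(\hat I:K)\ge1+y_s,\tag{1}$$
$$|K_1|\,\Gamma+x(\hat I:K_1\cup K_2)+x(I\setminus\hat I:K_2)+x(K:K_1\cup K_2)\ge|K_1|+y(K_1\cup K_2),\tag{2}$$
where $s\in K$, and $K_1\neq\emptyset$ and $K_2$ are disjoint subsets of $K$. In [12] the mapping $h$ is injective. The validity proofs there do not use this, and we allow every $h$.

Let $\mathcal R_t^+$ be the set of points of $\mathcal R_t$ that satisfy (1), (2) and every valid inequality without $x$-variables. The last class contains the facility location facets lifted as in [12]. Thus all inequalities of [12] hold on $\mathcal R_t^+$.

Let $\mathrm{gap}(k,t)$ be the least $\gamma$ such that, in every instance with $k$ customers, every point of $\mathcal R_t$ costs at least $\mathrm{OPT}/\gamma$. Define $\mathrm{gap}^+(k,t)$ in the same way from $\mathcal R_t^+$. Then $1\le\mathrm{gap}^+(k,t)\le\mathrm{gap}(k,t)$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

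## 3. Lower bound

The instance is a thickened $d$-dimensional torus with $d=\lfloor k/2\rfloor$. A solution must travel half way around the torus in each coordinate, and it pays for each coordinate separately. In contrast, any $t$ coordinates can be advanced simultaneously by a suitable random walk. The main task is to make the walks for different sets of $t$ coordinates share their edges.

### 3.1. Step distributions

Let $2\le t\le d$ and $U=\{-1,1\}^d$. A *step* is a rational vector $v\in[-1,1]^U$. A *scheme* consists of a distribution $D$ and of distributions $D_{T,\sigma}$, one for each $T\subseteq[d]$ with $|T|=t$ and each $\sigma\in\{-1,1\}^T$. All of them are supported on finitely many steps and have rational probabilities. The scheme has *drift* $\varepsilon>0$ and *load* $\beta$ if
$$\mathbb E_{v\sim D_{T,\sigma}}\,v(u)=\varepsilon\sum_{j\in T}\sigma_ju_j\qquad\text{for all }T,\ \sigma\text{ and }u\in U,\tag{3}$$
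$$2^{-t}\sum_\sigma D_{T,\sigma}(v)\le\beta\,D(v)\qquad\text{for all }T\text{ and }v.\tag{4}$$

**Lemma 1.** *Let $L=\lceil\sqrt{2d\ln(4d)}\,\rceil$. There is a scheme with load $1$ and drift at least $1/(3L+2t)$.*

*Proof.* Let $\tau(r)=\min\{1,\max\{0,|r|/L-1\}\}$. For $w\in U$ put $\tau_j(w)=\tau(\sum_{i\ne j}w_i)$, and note that $\tau_j(w)$ does not depend on $w_j$. For uniform $w$, Hoeffding's inequality gives
$$q:=\mathbb E\,\tau_j(w)\le2e^{-L^2/(2d)}\le1/(2d).$$
Hence $\kappa:=(1-q)^{d-1}\ge1/2$. Write $u\omega$ for the coordinatewise product of $u,\omega\in U$. Given $T$, $\sigma$ and $u$, put
$$\theta_j=\mathbb E[\tau_j(u\omega)\mid\omega_T=\sigma]\qquad(j\in T),$$
where $\omega$ is uniform in $U$ and $\omega_T$ is its restriction to $T$.

We describe two experiments. Each produces a step $v$, whose law does not depend on $T$, and a uniformly distributed vector $\sigma^T\in\{-1,1\}^T$.

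(a) Let $b(w)=\sum_jw_j(1-\tau_j(w))$. With $r=\sum_jw_j$ and $\bar\tau=1-\tau$, we have
$$b(w)=\tfrac d2\big(\bar\tau(r-1)-\bar\tau(r+1)\big)+\tfrac r2\big(\bar\tau(r-1)+\bar\tau(r+1)\big).$$
The first term has absolute value at most $d/L\le L$. The second vanishes unless $|r|\le2L$. Thus $|b|\le3L$.

Draw $\omega$ uniformly, and set $v(u)=b(u\omega)/(3L)$ and $\sigma^T=\omega_T$. For $j\notin T$, the sign $\omega_j$ is independent of $(\omega_T,\tau_j(u\omega))$. Therefore
$$\mathbb E[v(u)\mid\sigma^T=\sigma]=\frac1{3L}\sum_{j\in T}\sigma_ju_j(1-\theta_j).$$

(b) Draw $\omega^1,\dots,\omega^d\in U$ independently and uniformly, and set
$$v(u)=\sum_{j=1}^du_j\,\omega^j_j\,\tau_j(u\omega^j)\prod_{i\ne j}\big(1-\tau_i(u\omega^i)\big).$$
The absolute values of the summands add up to the probability of exactly one success in independent trials with success probabilities $\tau_j(u\omega^j)$. Thus $|v(u)|\le1$.

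Draw $j\in T$ uniformly and set $\sigma^T=\omega^j_T$. This vector is uniform and independent of $j$. Condition on $j$ and on $\sigma^T=\sigma$. A summand with index $i\ne j$ has mean zero, because $\omega^i_i$ is independent of its other factors. The summand with index $j$ has mean $\kappa\,\sigma_ju_j\theta_j$. Therefore
$$\mathbb E[v(u)\mid\sigma^T=\sigma]=\frac\kappa t\sum_{j\in T}\sigma_ju_j\theta_j.$$

Let $\varepsilon=1/(3L+t/\kappa)$. Perform (a) with probability $3L\varepsilon$ and (b) otherwise. The choice of experiment is independent of $\sigma^T$, which is uniform in both cases. Let $D$ be the law of $v$, and let $D_{T,\sigma}$ be its law given $\sigma^T=\sigma$. The terms with $\theta_j$ cancel, which gives (3). Condition (4) holds with equality for $\beta=1$. $\square$

**Lemma 2.** *There is a scheme with load $2$ whose drift satisfies $1/\varepsilon=O(t+\sqrt{d\ln t})$.*

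*Proof.* For $d\le t^2$, use Lemma 1. Otherwise let $(D',D'_{T',\sigma'})$ be the scheme of Lemma 1 in dimension $d'=t^2$. Its drift satisfies $1/\varepsilon'=O(t\sqrt{\ln t})$. Let $m$ be the least odd integer with $m\ge d/d'$, so that $m\le3d/t^2$. Pad every $u\in U$ with ones to length $d'm$.

Draw a uniform partition of $[d'm]$ into blocks $B_1,\dots,B_{d'}$ of size $m$, and an independent uniform $\omega\in\{-1,1\}^{d'm}$. Define $u'\in\{-1,1\}^{d'}$ by $u'_l=\operatorname{sign}\sum_{j\in B_l}u_j\omega_j$. A step $v'$ in dimension $d'$ then gives the step $v(u)=v'(u')$ in dimension $d$. Let $D$ be the law of $v$ when $v'$ is drawn independently from $D'$.

To define $D_{T,\sigma}$, condition the partition on the event that the elements $j\in T$ lie in distinct blocks $B_{l(j)}$. This event has probability at least $1-\binom t2/d'\ge1/2$. Put $T'=l(T)$ and $\sigma'_{l(j)}=\sigma_j\omega_j$, and draw $v'$ from $D'_{T',\sigma'}$. Then
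$$\mathbb E\,v(u)=\varepsilon'\sum_{j\in T}\sigma_j\,\mathbb E[\omega_ju'_{l(j)}]=\varepsilon'\pi_m\sum_{j\in T}\sigma_ju_j,$$
where $\pi_m=2^{1-m}\binom{m-1}{(m-1)/2}\ge1/\sqrt{2m}$ is the probability that $m-1$ random signs sum to zero. So (3) holds with $1/\varepsilon=O(\sqrt{d\ln t})$.

If $\sigma$ is uniform, then $\sigma'$ is uniform given the partition and $\omega$. Since the smaller scheme has load $1$, the conditional law of $v'$ is $D'$. The left side of (4) is therefore the law of $v$ in the experiment defining $D$, conditioned on an event of probability at least $1/2$. $\square$

### 3.2. Fractional points

The next lemma turns random walks into a point of $\mathcal R_t^+$. It only needs a common upper bound on how often the walks use each pair of points.

Let $(X,\rho)$ be a finite pseudometric space with a distribution $\mu_0$. For $j\in J$, let $G_j\subseteq X$ and let $\mu_j$ be a distribution on $G_j$. A *walk system* gives, for every $Q\subseteq J$ with $|Q|=t$, a random sequence in $X$ of bounded length such that

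- its first term has law $\mu_0$, and
- for each $j\in Q$, one of its terms is marked by $j$, and this term has law $\mu_j$.

Let $m_Q(\alpha,\beta)$ be the expected number of times that $\alpha$ is immediately followed by $\beta$. The *cost* of the system is $\sum_{\alpha,\beta\in X}\rho(\alpha,\beta)\max_Qm_Q(\alpha,\beta)$.

**Lemma 3.** *Suppose that there is a walk system of cost $C$, and that every cyclic sequence in $X$ meeting all sets $G_j$ has length at least $2B>0$. For every $\delta>0$, there is a ConFL instance with customer set $J$ in which $\mathrm{OPT}\ge B$ and some point of $\mathcal R_t^+$ costs at most $C+\delta$.*

*Proof.* Let $\bar m(\alpha,\beta)=\max_Qm_Q(\alpha,\beta)$ for $\alpha\ne\beta$, and let $\bar m(\alpha,\alpha)=k+\max_Qm_Q(\alpha,\alpha)$. Fix a small $\eta\in(0,1)$.

(a) *Labelled trees.* View the sequence for $Q$ as a path with distinct nodes labelled by elements of $X$, rooted at its first node. Independently, with probability $\eta$, enlarge it as follows. For each $\alpha\in X$, add a child of the root with label $\alpha$. For each $\beta\in X$, give this child a bounded random number of children with label $\beta$, with mean $(\bar m(\alpha,\beta)-m_Q(\alpha,\beta))/\eta$.

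Call the resulting random tree $\mathcal T_Q$. Its expected numbers of parent–child pairs labelled $(\alpha,\beta)$ and of nodes labelled $\beta$ are
$$m^*(\alpha,\beta)=\bar m(\alpha,\beta)+\eta\mu_0(\alpha),\qquad n^*(\beta)=\mu_0(\beta)+\sum_\alpha m^*(\alpha,\beta)\ge k.$$
Neither depends on $Q$.

We need one more random tree $\mathcal T_*$. For every $j\in J$, take a node marked by $j$ whose label has law $\mu_j$. Add a bounded random number of further nodes so that label $\beta$ occurs $n^*(\beta)$ times in expectation. This is possible because $\sum_j\mu_j(\beta)\le k$. Join the nodes by any tree.

(b) *The instance.* Let $N\ge3$ bound the sizes of all these trees. Put $S=X\times[N]$ and $I=(\bigcup_jG_j)\times[N]$, and call $\beta$ the label of $(\beta,l)$. An edge costs the distance between the labels of its ends. Let $f=0$. Let $c_{ij}=0$ if the label of $i$ is in $G_j$, and $c_{ij}=B$ otherwise.

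A solution either pays $B$ for an assignment, or its labels meet every $G_j$. In the second case, doubling its tree gives a cyclic sequence meeting every $G_j$. Thus $\mathrm{OPT}\ge B$.

(c) *The point.* Map $\mathcal T_Q$ into $S$ by a uniformly random label-preserving injection, and open all facilities in the image. Assign each $j\in Q$ to its marked node, and the other customers to any open facility. By symmetry, the mean $\xi^Q\in\mathcal P$ of this solution satisfies
$$y_{(\beta,l)}=n^*(\beta)/N,\qquad z_i=y_i\ \ (i\in I),\qquad a_{(\beta,l),j}=\mu_j(\beta)/N\ \ (j\in Q).$$
An edge with labels $\alpha\ne\beta$ has $x_e=(m^*(\alpha,\beta)+m^*(\beta,\alpha))/N^2$. An edge with both labels equal to $\alpha$ has $x_e=m^*(\alpha,\alpha)/\binom N2$.

Define $\xi$ by the same formulas, now for all $j\in J$. It agrees with $\xi^Q$ except for the assignment variables of customers outside $Q$. Hence $\xi\in\mathcal R_t$. Its cost is $C+\eta\sum_{\alpha,\beta}\mu_0(\alpha)\rho(\alpha,\beta)$, which is at most $C+\delta$ for small $\eta$.

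(d) *The additional inequalities.* Applied to $\mathcal T_*$, the procedure in (c) gives a point of $\mathcal P$ with the same $y$, $z$ and $a$ as $\xi$. So $\xi$ satisfies all valid inequalities without $x$-variables.

At $\xi$ we have $\Gamma\ge z(I)\ge k\ge2$, which gives (1). The left side of (2) is at least $2|K_1|+x(S:K_2)$. The inequalities $y(K_1)\le|K_1|$ and $x(S:K_2)\ge y(K_2)$ are valid; for the latter, root the tree at a facility and count parent edges. They involve no customer, so they hold at $\xi$, and (2) follows. $\square$

### 3.3. The instance

**Theorem 1.** *For $k\ge3$ and $2\le t\le k$, we have $\mathrm{gap}^+(k,t)=\Omega(\min\{\sqrt{k/\ln t},\,k/t\})$.*

*Proof.* Let $d=\lfloor k/2\rfloor$. If $t>d$, then $k/t\le2$ and the claim is trivial. Otherwise take the scheme of Lemma 2. Choose a positive integer $n$ such that all its steps lie in $\frac1n\mathbb Z^U$ and all its probabilities are multiples of $1/n$. Each $D_{T,\sigma}$ is then the empirical distribution of a list $v_1,\dots,v_n$.

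For $r\in\mathbb Z^d$, define $\hat r\in\mathbb R^U$ by $\hat r(u)=n\varepsilon\sum_lr_lu_l$. Extend $\sigma$ by zeros outside $T$. By the definition of $U$ and by (3),
$$\|\hat r\|_\infty=n\varepsilon\|r\|_1,\qquad v_1+\dots+v_n=\hat\sigma.\tag{5}$$

(a) *The space.* Let $\Psi(W)=\{\psi\in\frac1n\mathbb Z^U:\|\psi\|_\infty\le W\}$. Choose an integer $W$ with $|\Psi(W+n)|\le2|\Psi(W)|$, and then an even integer $M$ with $n\varepsilon M\ge8(W+n)$. Put
$$X=\mathbb Z_M^d\times\Psi(W+n),\qquad X_0=\mathbb Z_M^d\times\Psi(W),$$
$$\rho\big((p,\psi),(p',\psi')\big)=\min\big\{\|\hat r+\psi-\psi'\|_\infty:\ r\in\mathbb Z^d,\ r\equiv p-p'\ (\mathrm{mod}\ M)\big\}.$$
This is a pseudometric because $r\mapsto\hat r$ is linear.

The sets $G_j$ are the $2d$ sets $\{p_l=0\}$ and $\{p_l=M/2\}$ for $l\in[d]$. One of them is repeated if $k$ is odd. Let $\mu_0$ be uniform on $X_0$, and let $\mu_j$ be uniform on $G_j\cap X_0$.

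(b) *Cyclic sequences.* Take a cyclic sequence meeting every $G_j$, and shortcut it to at most $2d$ terms that still do so. By (5), the distance between $(p,\psi)$ and $(p',\psi')$ is at least
$$n\varepsilon\sum_l|p_l-p'_l|_M-2(W+n),$$
where $|\cdot|_M$ is the distance from $0$ in the cycle $\mathbb Z_M$. Every coordinate takes both values $0$ and $M/2$, so it moves by at least $M$ in total. The length is therefore at least $n\varepsilon dM-4d(W+n)\ge n\varepsilon dM/2$. We may take $B=n\varepsilon dM/4$.

(c) *The walks.* Given $Q$, fix a set $T$ of $t$ coordinates containing those that define the sets $G_j$, $j\in Q$. Draw $(p,\psi)\in X_0$ and $\sigma\in\{-1,1\}^T$ independently and uniformly.

The walk has rounds $i=0,\dots,M-1$, and round $i$ starts at $(p+i\sigma,\psi)$. It adds the steps $v_1,\dots,v_n$ of $D_{T,\sigma}$ to the second component, one at a time. These moves stay in $X$ and have length at most $1$. By (5), they lead to $(p+i\sigma,\psi+\hat\sigma)$. The round ends with a move to $(p+(i+1)\sigma,\psi)$. This last move has length $0$, as $r=-\sigma$ shows.

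For $j\in Q$, exactly one round starts in $G_j$, and we mark its starting point by $j$. Given $\sigma$, every point of $G_j\cap X_0$ arises in this way from exactly $M$ choices of $(p,\psi)$. So the marked point has law $\mu_j$.

(d) *The cost.* Given $\sigma$, the position before any fixed move is uniform on a translate of $X_0$. Moves of positive length add a step $v$ to the second component. By (4), the expected number of moves that add $v$ at a given point of $X$ is at most $2MnD(v)/|X_0|$. This bound does not depend on $Q$. Summing over $v$ and over $X$ shows that the system costs at most $2Mn|X|/|X_0|\le4Mn$.

Lemma 3 with $\delta=Mn$ now gives
$$\mathrm{gap}^+(k,t)\ge\frac{\varepsilon d}{20}=\Omega\Big(\frac d{t+\sqrt{d\ln t}}\Big).\qquad\square$$

## 4. New valid inequalities

It is convenient to treat the variables $x$, $z$ and $a$ alike. Let $\hat G$ be the core graph with the following additions:

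- for each $i\in I$, a node $i^\circ$ joined to $i$ by an edge with variable $z_i$ and cost $f_i$;
- for each $i\in I$ and $j\in J$, a leaf $(i,j)$ joined to $i^\circ$ by an edge with variable $a_{ij}$ and cost $c_{ij}$.

We write $\xi_e$ and $c_e$ for the variable and the cost of any edge $e$ of $\hat G$. A solution is a subtree of $\hat G$ with exactly one leaf in each set $V_j=\{(i,j):i\in I\}$. For a function $g$ on the nodes of $\hat G$, put $\langle g\rangle=\sum_{i\in I}a_{i1}\,g((i,1))$.

A *potential* for $Q\subseteq J$ is a family $(g_A)_{A\subseteq Q}$ of real functions on the nodes of $\hat G$ such that
$$g_{A\cup\{j\}}(v)=g_A(v)\qquad\text{for all }A\subseteq Q,\ j\in Q,\ v\in V_j.$$
For $e=\{v,w\}$, put $\|g\|_e=\max_A|g_A(v)-g_A(w)|$. The following *potential inequalities* are a dual form of the subset recursion of Held and Karp [10].

**Theorem 2.** *Let $t\ge2$, and let $g$ be a potential for $Q$. Every point of $\mathcal R_t$ satisfies*
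$$\langle g_Q-g_\emptyset\rangle\le2\Big\lceil\frac{|Q|}{t-1}\Big\rceil\sum_e\|g\|_e\,\xi_e.\tag{6}$$

*Proof.* The case $Q=\emptyset$ is trivial. Let $1\le|Q|\le t-1$. Take a solution and delete the leaves of the customers outside $Q\cup\{1\}$. Follow a closed walk that starts at the leaf $v_0$ of customer $1$ and uses each remaining edge twice. Start with $A=\emptyset$, and add $j\in Q$ to $A$ when the walk is at the leaf of $j$.

The value $g_A(v)$ at the current node $v$ does not change when $A$ grows, and it changes by at most $\|g\|_e$ along an edge $e$. It starts at $g_\emptyset(v_0)$ and ends at $g_Q(v_0)$. So (6) is valid for $\mathcal P$ even without the terms of the customers outside $Q\cup\{1\}$. In that form it involves at most $t$ customers, and the omitted terms are nonnegative on $\mathcal R_t$.

In general, split $Q$ into $\lceil|Q|/(t-1)\rceil$ sets $Q_1,Q_2,\dots$ of size at most $t-1$. Apply the first case to the potentials $(g_{Q_1\cup\dots\cup Q_{l-1}\cup A})_{A\subseteq Q_l}$ and add the resulting inequalities. $\square$

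## 5. Upper bound

Our potentials evaluate a multilinear polynomial at points that may lie far outside the unit cube. In this way a sample of about $t$ customers represents many more. We first show that the polynomial stays bounded, on average, at these points.

### 5.1. A sampling lemma

The next lemma is a relative of the subsampling theorems for dense constraint satisfaction problems [1, 2, 3]. Its proof uses conditioning to reduce correlations, in the manner of Raghavendra and Tan [16].

Let $\mathbf 1$ be the all-ones vector, let $\mathbf e_j$ be the $j$-th unit vector, and write $(N)_m=N(N-1)\cdots(N-m+1)$. For $s\ge0$, the Cauchy–Schwarz inequality gives
$$\sum_{m\ge0}\frac{s^m}{\sqrt{m!}}\le\Big(\sum_m\frac{(2s^2)^m}{m!}\Big)^{1/2}\Big(\sum_m2^{-m}\Big)^{1/2}=\sqrt2\,e^{s^2}.\tag{7}$$

**Lemma 4.** *Let $\Phi$ be a multilinear polynomial on $\mathbb R^k$ with $|\Phi|\le1$ on $\{0,1\}^k$. Let $0<p<1$, $\zeta>0$ and $Z=\zeta\sqrt{kp(1-p)}$. For independent uniform $j_1,\dots,j_N\in[k]$, put*
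$$M_N=\mathbb E\max_{\sigma\in\{0,1\}^N}\Big|\Phi\Big(p\mathbf 1+Z\sum_i\sigma_i\mathbf e_{j_i}\Big)\Big|.$$

*(a) $M_N\le\sum_m(N)_m\,\zeta^m/\sqrt{m!}$.*

*(b) If $N\ge1$ and $p+NZ/k\le1$, then $M_N\le3+12N^{-1/20}e^{4N^2\zeta^2}$.*

*Proof.* Let $w_m(j_1,\dots,j_m)=\partial_{j_1}\cdots\partial_{j_m}\Phi(p\mathbf 1)$, which is zero if an index is repeated. Parseval's identity for the $p$-biased measure on $\{0,1\}^k$ gives $\sum_{A\subseteq[k]}(p(1-p))^{|A|}(\partial_A\Phi(p\mathbf 1))^2\le1$. Hence, for independent uniform arguments,
$$Z^m(\mathbb E\,w_m^2)^{1/2}\le\zeta^m\sqrt{m!}.\tag{8}$$
Taylor's formula reads
$$\Phi\Big(p\mathbf 1+Z\sum_i\sigma_i\mathbf e_{j_i}\Big)=\sum_mZ^m\sum_{i_1<\dots<i_m}\sigma_{i_1}\cdots\sigma_{i_m}\,w_m(j_{i_1},\dots,j_{i_m}).\tag{9}$$
Part (a) follows from (8) and (9). It implies (b) for $N=1$, so let $N\ge2$.

Choose $\sigma$ uniformly among the maximizers of (9). The pairs $X_i=(j_i,\sigma_i)$ are then exchangeable. So the expected maximum of (9) is $\sum_{m\le N}(N)_mb_m/m!$, where
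$$b_m=Z^m\,\mathbb E[\sigma_1\cdots\sigma_m\,w_m(j_1,\dots,j_m)].$$
We compare it with a value of $\Phi$ inside the cube, in three steps.

**L4a** *Choice of a prefix.* Let $r=\lfloor(N/2)^{1/5}\rfloor\ge1$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, with natural logarithms. For $0\le i\le r^3$, put
$$\alpha_i=\mathsf I(j_{i+1};X_{\le i}),\qquad\beta_i=\mathsf H(\sigma_{i+1}\mid j_{i+1},X_{\le i}).$$
Exchangeability and the independence of $j_1,\dots,j_N$ give
$$(N-i)\alpha_i\le\mathsf I(j_{>i};X_{\le i})=\mathsf I(j_{>i};\sigma_{\le i}\mid j_{\le i})\le i\ln2.$$
Since $N\ge2r^5$, we get $\alpha_i\le(\ln2)/r^2$. The numbers $\beta_i\in[0,\ln2]$ are nonincreasing by exchangeability. So some $\ell\in\{0,r,\dots,r^3-r\}$ satisfies $\beta_\ell-\beta_{\ell+r}\le(\ln2)/r^2$.

**L4b** *Comparison with independent pairs.* Put $Y=X_{\le\ell}$, and define the random vector $\pi\in[0,1]^k$ by
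$$\pi_j=\Pr(\sigma_{\ell+1}=1\mid j_{\ell+1}=j,\ Y),$$
with $\pi_j=0$ if the condition has probability zero. Let $\nu$ be the law of $(Y,X_{\ell+1},\dots,X_{\ell+r})$. Let $\nu'$ be the law in which $Y$ is unchanged and, given $Y$, the $r$ pairs $(j,\sigma)$ are independent, with $j$ uniform and $\sigma=1$ with probability $\pi_j$.

By the chain rule and exchangeability, the relative entropy of $\nu$ with respect to $\nu'$ is
$$r(\ln k+\beta_\ell)-\sum_{i=\ell}^{\ell+r-1}(\ln k-\alpha_i+\beta_i)\le\frac{2\ln2}r.$$
Pinsker's inequality gives $\|\nu-\nu'\|_1\le2r^{-1/2}$.

For all $m\ge0$, let $b'_m=Z^m\,\mathbb E[\pi_{j'_1}\cdots\pi_{j'_m}w_m(j'_1,\dots,j'_m)]$, where the $j'_i$ are new independent uniform indices. By (8), both $|b_m|$ and $|b'_m|$ are at most $\zeta^m\sqrt{m!}$.

For $m\le r$, the numbers $b_m$ and $b'_m$ are the means of one function under $\nu$ and $\nu'$. Under both laws the indices of the $r$ pairs are independent and uniform. So Cauchy–Schwarz and (8) give
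$$|b_m-b'_m|\le\sqrt2\,\zeta^m\sqrt{m!}\;\|\nu-\nu'\|_1^{1/2}\le2r^{-1/4}\zeta^m\sqrt{m!}.$$
For $m>r$ we have $2^mr^{-1/4}\ge1$. Hence, for every $m\le N$,
$$|b_m-b'_m|\le2r^{-1/4}(2\zeta)^m\sqrt{m!}.\tag{10}$$

**L4c** *Summation.* By Taylor's formula,
$$\sum_m\frac{N^mb'_m}{m!}=\mathbb E\,\Phi\big(p\mathbf 1+(NZ/k)\pi\big)\le1,$$
since the argument lies in $[0,1]^k$. Moreover, $0\le N^m-(N)_m\le\binom m2N^{m-1}\le r^{-1/4}(2N)^m$. Together with (10) and (7), this bounds the expected maximum of (9) by
$$1+3r^{-1/4}\sum_m\frac{(2N\zeta)^m}{\sqrt{m!}}\le1+6N^{-1/20}e^{4N^2\zeta^2}.$$
Here we used $r\ge\frac12(N/2)^{1/5}$.

The same bound holds for $-\Phi$. Both maxima are at least $-1$, as $\sigma=0$ shows. So the larger of them is at most their sum plus $1$, and (b) follows. $\square$

### 5.2. The ratio

**Theorem 3.** *For $k\ge3$ and $2\le t\le k$, we have $\mathrm{gap}(k,t)=O(\min\{\sqrt{k/\ln t},\,k/t\})$.*

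*Proof.* Fix a point of $\mathcal R_t$, and let $\mathrm{LP}=\sum_ec_e\xi_e$ be its cost. For a node $v$ of $\hat G$ and $A\subseteq J$, let $F_v(A)$ be the least cost of a subtree of $\hat G$ that contains $v$ and meets $V_j$ for every $j\in A$. Regard $F_v$ as a function on $\{0,1\}^k$, and extend it multilinearly to $\mathbb R^k$. Two properties are immediate:

- if $e=\{v,w\}$ is an edge, then $|F_v-F_w|\le c_e$ on $\{0,1\}^k$;
- if $v\in V_j$, then $F_v$ does not depend on its $j$-th argument.

As in Owen's formula for the Shapley value [14], we follow the extension along the diagonal. Put $\varphi(p)=\sum_ia_{i1}F_{(i,1)}(p\mathbf 1)$, so that $\varphi(0)=0$. A tree defining $F_{(i,1)}(J)$ contains a solution once the edge $\{i,i^\circ\}$ is included. Since $\sum_ia_{i1}=1$ and $0\le a_{i1}\le z_i$, we obtain
$$\mathrm{OPT}\le\varphi(1)+\sum_if_ia_{i1}\le\varphi(1)+\mathrm{LP}.\tag{11}$$

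**T3a** *For $0\le p\le p'\le1$, we have $\varphi(p')-\varphi(p)\le2\big(1+\frac{(p'-p)k}{t-1}\big)\mathrm{LP}$.*

Put each customer independently into $A_0$ with probability $p$, into $Q$ with probability $p'-p$, and otherwise into neither set. Then $g_A(v)=F_v(A_0\cup A)$ is a potential for $Q$ with $\|g\|_e\le c_e$. Take expectations in (6).

For $p=0$ and $p'=1$, this step and (11) give $\mathrm{gap}(k,t)=O(k/t)$.

**T3b** *Let $\lambda=\sqrt{(\ln t)/320}$ and $\Delta(p)=\lambda\sqrt{p(1-p)/k}$. For $t/k\le p\le1-t/k$, we have $\varphi(p+\Delta(p))-\varphi(p)\le200\,\mathrm{LP}$.*

Write $\Delta=\Delta(p)$. Since $4\lambda^2\le t$, we have $\Delta\le p$ and $p+2\Delta\le1$. Let $\zeta=\lambda/t$ and $Z=\zeta\sqrt{kp(1-p)}=\Delta k/t$.

Draw $N$ from the Poisson distribution with mean $t$, and draw $N$ customers independently and uniformly. Let $n_j$ be the number of times $j$ is drawn, and let $Q=\{j:n_j>0\}$. Then
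$$g_A(v)=F_v\Big(p\mathbf 1+Z\sum_{j\in A}n_j\mathbf e_j\Big)$$
is a potential for $Q$. The $n_j$ are independent with mean $t/k$, so multilinearity gives $\mathbb E\,g_Q(v)=F_v((p+\Delta)\mathbf 1)$. The left side of (6) therefore has mean $\varphi(p+\Delta)-\varphi(p)$.

On the right side, $\lceil|Q|/(t-1)\rceil\le1+2N/t$. If $c_e=0$, then $\|g\|_e=0$. Otherwise $\mathbb E[\|g\|_e\mid N]\le c_eM_N$, where $M_N$ is taken for $\Phi=(F_v-F_w)/c_e$ and $e=\{v,w\}$. It remains to show that $\mathbb E[(1+2N/t)M_N]\le100$. We distinguish two cases.

1. $t/2\le N\le2t$. Here $N\ge1$, $p+NZ/k\le p+2\Delta\le1$, and $e^{4N^2\zeta^2}\le e^{16\lambda^2}=t^{1/20}$. Lemma 4(b) gives $M_N\le3+12\cdot2^{1/20}\le16$. This case contributes at most $80$.

2. $N<t/2$ or $N>2t$. Here $1+2N/t\le8(N-t)^2/t^2$. The Poisson distribution satisfies $\mathbb E[(N)_m(N-t)^2]=t^m(t+m^2)$, and $t+m^2\le2^{m+1}t$. By Lemma 4(a) and (7), this case contributes at most
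$$\frac{16}t\sum_m\frac{(2\lambda)^m}{\sqrt{m!}}\le16\sqrt2\;t^{1/80-1}\le20.$$

**T3c** *Iteration.*

Start at $p=t/k$, and replace $p$ by $p+\Delta(p)$ as long as $p\le1-t/k$. Since $\Delta(p)\le p$, we have $s(1-s)\le2p(1-p)$ for $p\le s\le p+\Delta(p)$. The integral of $(s(1-s))^{-1/2}$ over this interval is thus at least $\lambda/\sqrt{2k}$. Its integral over $[0,1]$ is less than $4$, so there are at most $4\sqrt{2k}/\lambda$ iterations.

The two remaining intervals at the ends of $[0,1]$ have length at most $t/k$. By (T3a), $\varphi$ increases by at most $6\,\mathrm{LP}$ on each of them. With (T3b) and (11), we conclude that
$$\mathrm{OPT}\le\big(13+800\sqrt{2k}/\lambda\big)\,\mathrm{LP}=O\big(\sqrt{k/\ln t}\big)\,\mathrm{LP}.\qquad\square$$

Theorems 1 and 3 together give the main result.

**Corollary 1.** *For $k\ge3$ and $2\le t\le k$, both $\mathrm{gap}(k,t)$ and $\mathrm{gap}^+(k,t)$ are $\Theta(\min\{\sqrt{k/\ln t},\,k/t\})$.*

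## 6. Conclusions

This article determines, up to absolute constants, the worst-case strength of all ConFL inequalities with at most $t\ge2$ customers. A complete list of the facets with up to $\sqrt{k\ln k}$ customers, together with all inequalities of [12], would still leave a gap of order $\sqrt{k/\ln k}$. A gap $\gamma=o(\sqrt{k/\ln k})$ requires inequalities that contain core-edge variables and involve $\Omega(k/\gamma)$ customers.

Conversely, the proof of Theorem 3 uses only the potential inequalities (6) and the elementary constraints on $a$ and $z$. No other family with at most $t$ customers can improve their worst-case guarantee by more than a constant factor.

The results concern the unrooted problem with general costs and no bound on the number of core nodes. They do not determine the corresponding trade-off for a prescribed root, for metric assignment costs, or for core graphs of size polynomial in $k$.
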